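# Stochastic Target Problems with Unbounded Controls: A Counterexample and a Corrected Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed Hamilton-Jacobi-Bellman equation used for stochastic target problems with unbounded controls can give the wrong value. In an example satisfying the hypotheses of Bayraktar and Li (JOTA, 2016), it is the heat equation, and the value function is not a super-solution. We replace the constraint on the hedging error by a quadratic penalty, and prove the resulting super-solution property for Lipschitz jump diffusions whose value has polynomial growth. For bounded uniformly continuous functions, a global form of this property is also sufficient for almost sure super-hedging. This converse needs boundedness and jump conditions on the data, and its controls need not have moments. It identifies a bounded uniformly continuous value function as the least such super-solution, without a comparison principle.

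## 1 Introduction

A stochastic target problem asks for the least initial value from which a controlled process can be steered into a given set with probability one. Soner and Touzi [2,3] derived its Hamilton-Jacobi-Bellman (HJB) equation, and Bouchard [4] added jumps. For unbounded controls, Bouchard, Elie and Touzi [5] introduced a relaxed Hamiltonian, which Moreau [6] extended to jump diffusions. Bayraktar and Li [1] studied this equation by stochastic Perron's method, assuming a Lipschitz selection property and a comparison principle. The same relaxation is used in [7,8], and comparison is proved for a semilinear class in [9].

This paper asks which equation the value function really solves. Let $F^a$ and $N^a$ be the drift term and the volatility of the hedging error under the control value $a$. Leaving jumps aside, the established Hamiltonian and the one proposed here are, respectively,
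$$\lim_{\varepsilon\downarrow0}\ \sup\{F^a:|N^a|\le\varepsilon\}\qquad\text{and}\qquad \lim_{K\uparrow\infty}\ \sup_a\{F^a-K|N^a|^2\}.$$
The first discards every control that leaves some risk unhedged. However, controls whose drift is arbitrarily large relative to their variance can be used with an almost sure guarantee. We prove the following.

1. The super-solution assertions of [1, Theorems 3.1 and 4.1] and the verification result [1, Theorem 5.1] are false as stated. The control that refutes them makes no use of jumps, so the defect lies in the relaxation itself.
2. If the coefficients are uniformly Lipschitz in the state and the value has polynomial growth, its lower envelope is a super-solution of the corrected equation. The two upper Hamiltonians agree wherever the new one is less than $+\infty$.
3. Under Assumptions 5.1 and 5.2, a bounded uniformly continuous function can be super-hedged **if and only if** it is a super-solution in a global sense, which we call tempered. A bounded uniformly continuous value function is the least of these, and it solves the corrected equation. No comparison principle, selection property, convexity or compactness of the controls is assumed.
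4. For time-homogeneous periodic systems with additive noise and coefficients independent of $y$, a bounded value function is automatically uniformly continuous.

Items 1 and 2 cover the square integrable controls of [1]. Items 3 and 4 concern controls that keep the wealth bounded from below, with no moment condition.

Viability criteria for diffusions with compact controls go back to [13,14]. Closest to item 3 is the work of Bouchard and Nutz [12], who verify by smoothing super-solutions under invertibility and concavity conditions. We instead turn a failure to hedge into a smooth sub-solution, using Krylov's shaking of coefficients [15] and the duality idea of [16]; see [17] for shaking in viability. A restart argument, of the kind used in reachability games [18], then turns high probability into probability one.

The expression $F^a-K|N^a|^2$ is familiar from risk-sensitive control [19]. A bound on it is a hypothesis in work on control above a smooth target boundary [10, Assumption 3.4], [11]. The mechanism of our counterexample is related to arbitrage in Bessel markets [20] and to state constraints enforced by singular drifts [21].

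Section 2 gives the definitions and Section 3 the counterexample. Sections 4 and 5 treat necessity and sufficiency, and Section 6 treats additive noise. The construction of the hedge occupies the appendices. The main results are Theorems 3.1, 4.1, 5.1 and 5.2.

## 2 The Setup

Write $\mathbb D=[0,T]\times\mathbb R^d$, $\mathbb D_i=[0,T[\times\mathbb R^d$ and $\mathbf x=(t,x)$, and let $\|\cdot\|$ be the supremum norm. We work on the canonical space of a Brownian motion $W$ and an independent Poisson random measure $\lambda$ with intensity $ds\,m(de)$, where $m$ is a finite measure on a Borel space $E$. Let $\mathbb F^t$ be the completed filtration of their increments after $t$. Controls take values in a nonempty measurable space $U$, and
$$
\begin{aligned}
dX_s&=\mu_X(s,X_s,\nu_s)ds+\sigma_X(s,X_s,\nu_s)dW_s+\int_E\beta(s,X_{s-},\nu_s,e)\lambda(ds,de),\\
dY_s&=\mu_Y(s,X_s,Y_s,\nu_s)ds+\sigma_Y^\top(s,X_s,Y_s,\nu_s)dW_s+\int_E b(s,X_{s-},Y_{s-},\nu_s,e)\lambda(ds,de).
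\end{aligned}\tag{2.1}
$$
The several point processes of [1] are covered by taking $E$ to be a disjoint union. The next assumption is always in force.

**Assumption 2.1.** The coefficients are measurable and $L$-Lipschitz in $(x,y)$, uniformly in the other variables.

An $\mathbb F^t$-predictable control is *admissible* at $(t,x,y)$ if (2.1) has a solution on $[t,T]$ from that point with $Y$ bounded below by a constant. It is *simple* if it takes countably many values and changes value only at stopping times, almost surely finitely often. For a measurable payoff $g$, set
$$u(t,x):=\inf\{y:\ Y_T\ge g(X_T)\text{ a.s. for some admissible control}\}.$$
In the setting of [1], we denote by $u_2$ the value over the square integrable controls admitted there.

**Lemma 2.1.** If an admissible control gives $Y_T\ge g(X_T)$, then $Y_s\ge u(s,X_s)$ a.s. for each $s\in[t,T[$. The same holds for $u_2$ and its controls.

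*Proof.* This is the elementary half of geometric dynamic programming [3,4]. Freeze the noise on $[t,s]$, as in [22]. By independence of increments, for almost every frozen path the remaining control is admissible at $(s,X_s,Y_s)$ and reaches the target. ∎

### 2.1 The Two Hamiltonians

For $\Theta=(t,x,y,p,A)$, $a\in U$ and a Borel function $\psi$, let
$$F^a(\Theta):=\mu_Y-\mu_X^\top p-\tfrac12\mathrm{Tr}[\sigma_X\sigma_X^\top A],\qquad N^a(\Theta):=\sigma_Y-\sigma_X^\top p,$$
$$\Delta^a(t,x,y,\psi):=\operatorname*{ess\,inf}_{e}\{b(t,x,y,a,e)-\psi(t,x+\beta(t,x,a,e))+\psi(t,x)\}.$$
The operators $H^*$ and $H_*$ of [1] are the upper and lower limits of
$$H_{\varepsilon,\eta}(\Theta',\psi):=\sup\{F^a:\ |N^a|\le\varepsilon,\ \Delta^a\ge\eta\}$$
as $\varepsilon\downarrow0$, $\eta\to0$, $\Theta'\to\Theta$ and $\psi\to\varphi$ locally uniformly among continuous functions. We allow both signs of $\eta$, as the proofs in [1] do. This choice makes no difference in Section 3.

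For $K,\eta>0$, define
$$\mathcal H_{K,\eta}:=\sup\{F^a-K|N^a|^2:\ \Delta^a\ge-\eta\},\qquad \mathcal H:=\inf_{K,\eta>0}\mathcal H_{K,\eta},$$
$$\mathcal H^*:=\inf_{K,\eta>0}\limsup\mathcal H_{K,\eta},\qquad \mathcal H_*:=\liminf\mathcal H,$$
with the same limits in $(\Theta',\psi)$. Viscosity inequalities are tested at global extrema, as in [1].

The following fact is a form of augmented Lagrangian duality [23].

**Proposition 2.1.** We have $\mathcal H^*\ge H^*$, with equality wherever $\mathcal H^*<+\infty$.

*Proof.* The inequality follows from $\mathcal H_{K,\eta}\ge H_{\varepsilon,-\eta}-K\varepsilon^2$. If $\mathcal H^*<+\infty$, then $\mathcal H_{K_0,\eta_0}\le C$ on a neighborhood, for some $K_0,\eta_0,C$. On that neighborhood,
$$\mathcal H_{K,\eta}\le\max\{H_{\varepsilon,-\eta},\ C-(K-K_0)\varepsilon^2\}\qquad(K\ge K_0,\ \eta\le\eta_0).$$
Take upper limits, let $K\to\infty$, and then let $\varepsilon,\eta\downarrow0$. ∎

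### 2.2 Tempered Super-Solutions

Let $v:\mathbb D\to\mathbb R$ be lower semi-continuous (LSC). Write $\Delta^av(\mathbf x):=\Delta^a(\mathbf x,v(\mathbf x),v)$ and
$$\mathcal E^a_K[v,\phi](\mathbf x):=-\partial_t\phi(\mathbf x)+\big(F^a-K|N^a|^2\big)\big(\mathbf x,v(\mathbf x),D\phi(\mathbf x),D^2\phi(\mathbf x)\big).$$

**Definition 2.1.** A function $\phi\in C^{1,2}(\mathbb D)$ is a *test function* for $v$ if
$$\inf_{\mathbb D_i}(v-\phi)=0\qquad\text{and}\qquad\inf_x\big(\max\{g(x),v(T,x)\}-\phi(T,x)\big)>0.\tag{2.2}$$
We call $v$ a *tempered super-solution* if, for every test function $\phi$ and all $K,\eta>0$, there are $\mathbf x\in\mathbb D_i$ and $a\in U$ with
$$(v-\phi)(\mathbf x)\le\eta,\qquad\Delta^av(\mathbf x)\ge-\eta,\qquad\mathcal E^a_K[v,\phi](\mathbf x)\ge-\eta.\tag{2.3}$$

The contact need not be attained, and the derivatives of $\phi$ are not perturbed. The terminal condition is contained in (2.2).

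**Remark 2.1.** The pointwise relaxed inequality alone is not sufficient for super-hedging; compare [9, Remark 3.4]. Take $U=\mathbb R^2$, $dX=\nu^1dW$, $dY=\nu^2dW$ and $g=0$. Then $\mathcal H^*=+\infty$ whenever $A\le0$. So $t-T$ is a pointwise super-solution, although it lies below $u=0$.

## 3 Failure of the Relaxed Equation

Let $d=1$ and $U=\mathbb R^3$, and let $E$ be a single point of mass one. Put $\chi(r)=\min\{(r-1)^+,1\}$. Take nonnegative, nonzero $f,g\in C_c^\infty(\mathbb R)$ and consider
$$dX_s=\chi(\nu^1_s)(\nu^2_s)^+ds+dW_s,\qquad dY_s=-f(X_s)ds+\nu^1_sdW_s+\nu^3_s\big(\lambda(ds,E)-ds\big).\tag{3.1}$$
The third control is there only to match the format of [1].

**Theorem 3.1.** For (3.1), $H^*=H_*=-\frac12A-f(x)$, and all hypotheses of [1, Theorems 3.1, 4.1 and 5.1] hold. Nevertheless, $u=u_2=0$ on $\mathbb D_i$, and each of these three theorems fails.

*Proof.* **Step 1 (The hypotheses).** Here
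$$F^a=-f(x)-a_3-\chi(a_1)a_2^+p-\tfrac12A,\qquad N^a=a_1-p,\qquad\Delta^a=a_3.$$
If $|N^a|\le\varepsilon\le1$ and $\chi(a_1)>0$, then $p>0$. Hence $H_{\varepsilon,\eta}=-f-\eta-\frac12A$.

The regularity and growth conditions of [1] are immediate, and $p\mapsto(p,a_2,a_3)$ is the required Lipschitz selection. The zero control shows that $\|g\|+(T-t)\|f\|$ is a stochastic super-solution in the sense of [1]. For both classes of controls, $Y$ is a super-martingale. Thus $0$ is a stochastic sub-solution, and $u,u_2\ge0$.

The auxiliary operators of [1] are $\delta\equiv+\infty$ and $G\equiv-1$. The equation there therefore reads
$$-\partial_tV-\tfrac12\partial_{xx}V-f=0,\qquad V(T,\cdot)=g.\tag{3.2}$$
It satisfies comparison among functions of polynomial growth. Its solution $V$ is smooth with bounded derivatives, is positive on $\mathbb D_i$, and tends to $0$ as $x\to\infty$, uniformly in $t$.

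**Step 2 (Moving $X$ at a small sure cost).** Fix $(t,x)\in\mathbb D_i$ and $\varepsilon\in\,]0,1[$. Choose $0<\ell<\min\{\varepsilon^2,T-t\}$, and $B>0$ such that $V(s,x')\le\varepsilon$ for $x'\ge x+B-1$.

At stage $k\ge1$, put $\ell_k=8^{-k}\ell$ and apply the control $(2,B/\ell_k,0)$ for time $\ell_k$. If $W$ moves by $2^{-k}\varepsilon$ during the stage, interrupt it and begin stage $k+1$. By Doob's inequality, an interruption has conditional probability at most $2^{-k}$. So stage $k$ is reached with probability at most $2^{-k(k-1)/2}$.

Almost surely some stage is completed, at a time $\tau<t+\ell$. Moreover, $\sup_s|\nu_s|$ has moments of all orders, and
$$X_\tau\ge x+B-\varepsilon,\qquad Y_\tau\ge y-2\varepsilon-\varepsilon\|f\|.$$
After $\tau$, use $(\partial_xV(s,X_s),0,0)$, which keeps $Y_s-V(s,X_s)$ constant. The resulting control belongs to both classes. It reaches the target when $y\ge(3+\|f\|)\varepsilon$. Hence $u=u_2=0$ on $\mathbb D_i$.

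**Step 3 (Conclusion).** The lower Perron envelope $u^-$ of [1] satisfies $0\le u^-\le u_2$, so it vanishes on $\mathbb D_i$. The interior super-solution inequality would give $f\le0$. The terminal one would give $g\le0$. The verification theorem would give $u_2=V$. All three are false. ∎

**Remark 3.1.** In Step 2 of [1, Appendix B], a local super-martingale $\Gamma L$ is bounded below by $-CL$, where $L$ is a stochastic exponential. Fatou's lemma makes $(\Gamma+C)L$ a super-martingale. To draw the same conclusion for $\Gamma L$, the argument needs $L$ to be a true martingale, which the hypotheses do not ensure.

**Remark 3.2.** For (3.1), $\mathcal H=-\frac12A-f$ when $p\ge0$, and $\mathcal H=+\infty$ when $p<0$. The corrected equation detects the constraint $\partial_xu\ge0$, which (3.2) misses.

## 4 The Super-Solution Property

**Proposition 4.1.** Let $v:\mathbb D\to\mathbb R$ be LSC. Suppose that each point $(\mathbf x,v(\mathbf x))$, $\mathbf x\in\mathbb D_i$, is a limit of starting points of solutions of (2.1) that satisfy, almost surely,
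$$Y_s\ge v(s,X_s)\ \text{ for all }s<T,\qquad Y_T\ge g(X_T).\tag{4.1}$$
Then $v$ is a tempered super-solution.

*Proof.* Suppose that (2.3) has no solution for some $\phi,K,\eta$. Choose $\varepsilon>0$, smaller than the second infimum in (2.2), with
$$(1+L)\varepsilon+2KL^2\varepsilon^2\le\eta.$$
Take a solution satisfying (4.1) and put $\Gamma_s=Y_s-\phi(s,X_s)\ge0$. We may take its initial value $\gamma<\varepsilon$ as small as we like. There is a.s. no jump at $T$, so $Y_T\ge\max\{g(X_T),v(T,X_T)\}$ and $\Gamma_T>\varepsilon$. Let $J$ be the first jump time of $\lambda$ after the start, and set
$$\theta=J\wedge\inf\{s:\Gamma_s\ge\varepsilon\}\le T.$$

By (4.1), $\lambda$ does not charge the predictable set $\{Y_{s-}+b<v(s,X_{s-}+\beta)\}$. Hence its compensator does not charge it either. Before $\theta$ we have $0\le Y-v\le\varepsilon$ and $v-\phi\le\varepsilon$. It follows that
$$\Delta^{\nu_s}v(s,X_s)\ge-(1+L)\varepsilon\ge-\eta$$
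almost everywhere before $\theta$, and so $\mathcal E^{\nu_s}_K[v,\phi]<-\eta$ there.

Let $N_s$ be the volatility of $\Gamma$. Replacing $v(s,X_s)$ by $Y_s$ in the coefficients, we see that the drift of $\Gamma$ before $\theta$ is at most
$$2K|N_s|^2+2KL^2\varepsilon^2+L\varepsilon-\eta\le2K|N_s|^2.$$
Let $\Gamma^c$ equal $\Gamma$ before $\theta$ and $\Gamma_{\theta-}$ from $\theta$ on. By Itô's formula, $1-e^{-4K\Gamma^c}$ is a bounded nonnegative super-martingale. On $\{J>T\}$ we have $\Gamma^c_T=\varepsilon$. Therefore
$$(1-e^{-4K\varepsilon})e^{-m(E)T}\le4K\gamma,$$
which is false for small $\gamma$. ∎

Let $u_*$ be the lower limit of $u$ on $\mathbb D$, taken along points of $\mathbb D_i$.

**Theorem 4.1.** Suppose that $u$ has polynomial growth on $\mathbb D_i$. Then $u_*$ is a tempered super-solution and a viscosity super-solution of
$$-\partial_t\varphi+\mathcal H^*\varphi\ge0\quad\text{in }\mathbb D_i.\tag{4.2}$$
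If $g$ is LSC, then $u_*(T,\cdot)$ is a viscosity super-solution of $(\varphi-g)\mathbf 1_{\{\mathcal H^*\varphi<\infty\}}\ge0$. The same statements hold with $u_2$ in place of $u$.

*Proof.* Apply Lemma 2.1 at rational times and use right-continuity. Every successful control then satisfies (4.1) with $v=u_*$, so Proposition 4.1 applies.

**Step 1 (The interior).** Let $u_*-\varphi$ attain its minimum $0$ at $\mathbf x_0\in\mathbb D_i$. Then $\phi=\varphi-|\mathbf x-\mathbf x_0|^4$ is a test function. As $\eta\downarrow0$, the points in (2.3) converge to $\mathbf x_0$, and the values of $u_*$ there converge to $\varphi(\mathbf x_0)$. At these points $\Delta^a(\mathbf x,u_*(\mathbf x),\varphi)\ge-2\eta$. Since $K$ is arbitrary, (4.2) follows.

**Step 2 (The terminal time).** Let $u_*(T,\cdot)-\varphi$ attain its minimum $0$ at $x_0$, with $\varphi(x_0)<g(x_0)$. Put $\psi=\varphi-\iota|x-x_0|^n$, where $\iota>0$ and the even integer $n\ge4$ exceeds the growth order of $u$. For each $\Lambda>0$ there is $M_\Lambda\le0$ such that $\psi-\Lambda(T-t)+M_\Lambda$ is a test function.

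Apply (2.3) with $\eta=1/\Lambda$. As $\Lambda\to\infty$, coercivity and lower semi-continuity force the resulting points to converge to $(T,x_0)$, with $u_*\to\varphi(x_0)$. Along them,
$$\mathcal H_{K,2/\Lambda}(\mathbf x,u_*,D\psi,D^2\psi,\psi)\ge\Lambda-1/\Lambda.$$
Letting $\Lambda\to\infty$ and then $\iota\downarrow0$ gives $\mathcal H^*\varphi(x_0)=+\infty$. ∎

**Remark 4.1.** By Proposition 2.1, the old interior inequality remains valid for $u_*$ wherever $F^a\le C(1+|N^a|^2)$ locally, uniformly in $a$. It also remains valid for the embedded control problems of [1, Section 6]. There $N^a$ can be set to zero without changing $F^a$ or $\Delta^a$, so $\mathcal H^*=H^*$.

## 5 Verification without Comparison

Call $U'\subset U$ *bounded* if $\mu_X,\sigma_X$ and the values of $\mu_Y,\sigma_Y$ at $y=0$ are bounded on $\mathbb D\times U'$.

**Assumption 5.1.**

1. The coefficients are $L$-Lipschitz in $(t,x,y)$, uniformly in $(a,e)$.
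2. For each $a$, the set $\{a\}$ and the function $b(\cdot,\cdot,0,a,\cdot)$ are bounded.
3. For some $c\in\,]0,1]$, the map $y\mapsto b(t,x,y,a,e)+(1-c)y$ is nondecreasing.
4. The payoff $g$ is bounded and uniformly continuous.

No bound uniform in $a$ is imposed on the coefficients. The next assumption is used only in the final phase of the hedge.

**Assumption 5.2.** One of the following holds.

(a) For each $R>0$ there is a bounded $U_R\subset U$ such that, for all $x$ and all continuous $f$ with $\|f\|\le R$,
$$\sup_{a\in U}\Delta^af(T,x)\ge0\quad\Longrightarrow\quad\sup_{a\in U_R}\Delta^af(T,x)\ge0.$$

(b) The coefficients and $g$ are $\mathbb Z^d$-periodic in $x$.

Condition (a) holds if jumps are absent or uncontrolled, or if $U$ is bounded. It also holds if jumps can be insured, meaning that for each $R$ some control has $b\ge2R$ for $|y|\le R$.

Let $\mathcal V$ be the set of bounded uniformly continuous functions on $\mathbb D$. In case (b), we also require $v(T,\cdot)$ to be periodic.

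**Theorem 5.1.** Under Assumptions 5.1 and 5.2, the following are equivalent for $v\in\mathcal V$.

(i) $v$ is a tempered super-solution.

(ii) From every $(t,x,y)$ with $t<T$ and $y>v(t,x)$, some simple admissible control achieves (4.1).

(iii) From every such point, some admissible control achieves (4.1).

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Proposition 4.1. Appendices A and B prove that (i) implies (ii). ∎

**Theorem 5.2.** Let Assumptions 5.1 and 5.2 hold. Suppose that $u$ is bounded and uniformly continuous on $\mathbb D_i$, and let $\bar u$ be its continuous extension to $\mathbb D$. Then:

1. $\bar u$ is the least tempered super-solution in $\mathcal V$;
2. restricting to simple controls does not change $u$ on $\mathbb D_i$;
3. $\bar u$ satisfies (4.2) and is a viscosity sub-solution of $-\partial_t\varphi+\mathcal H_*\varphi\le0$ in $\mathbb D_i$.

In particular, the first statement determines the face-lifted payoff $u(T-,\cdot)$.

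*Proof.* The first two statements and (4.2) follow from Theorems 4.1 and 5.1.

Suppose that $\bar u-\varphi$ attains its maximum $0$ at $\mathbf x_0\in\mathbb D_i$, and that $-\partial_t\varphi+\mathcal H_*\varphi>0$ there. Put $\psi=\varphi+\iota|\mathbf x-\mathbf x_0|^4$. For small $\iota>0$, and then small $\kappa>0$, the set $\mathcal C=\{\psi-\kappa\le\bar u\}$ is a compact subset of $\mathbb D_i$ on which
$$-\partial_t\psi+\mathcal H(\mathbf x,\psi-\kappa,D\psi,D^2\psi,\psi)>0.\tag{5.1}$$
We claim that $v=\min\{\bar u,\psi-\kappa\}\in\mathcal V$ is a tempered super-solution. Since $v(\mathbf x_0)<\bar u(\mathbf x_0)$, this will contradict minimality. Let $\phi$ be a test function for $v$.

If $\phi=v$ at a point of $\mathcal C$, then $\phi$ touches $\psi-\kappa$ from below there. At that point,
$$D\phi=D\psi,\quad D^2\phi\le D^2\psi,\quad\partial_t\phi\le\partial_t\psi,\quad\Delta^av\ge\Delta^a(\mathbf x,v,\psi).$$
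So (5.1) gives (2.3).

Otherwise $\min_{\mathcal C}(v-\phi)>0$, and $\phi$ is a test function for $\bar u$. For small $\eta$, the point supplied by (2.3) for $\bar u$ lies outside $\mathcal C$. There $v=\bar u$ and $\Delta^av\ge\Delta^a\bar u$, so (2.3) holds for $v$. ∎

## 6 Additive Noise

We now give a class in which the continuity required by Theorem 5.2 is automatic. The dependence on the control is unrestricted, and neither source of noise has to be hedgeable.

**Theorem 6.1.** Let Assumptions 5.1 and 5.2(b) hold. Suppose that the coefficients do not depend on $(t,y)$, and that $\sigma_X,\sigma_Y,\beta,b$ do not depend on $x$. If $u$ is bounded, then it is uniformly continuous on $\mathbb D_i$, and all conclusions of Theorem 5.2 hold.

*Proof.* We adapt the classical argument that measurable semigroups are continuous [24].

**Step 1 (The semigroup).** For continuous periodic $f$, let $S_rf$ be the value with horizon $r\in\,]0,T]$ and payoff $f$. The map $S_r$ is monotone and commutes with the addition of constants. Since $S_rg$ is finite, $S_r$ is finite-valued and nonexpansive in $\|\cdot\|$.

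Under a common control, the noise cancels in differences. Pathwise,
$$|X-X'|+|(Y-y)-(Y'-y')|\le C|x-x'|.\tag{6.1}$$
Hence the functions $S_rf$, $r\le T$, are periodic and equicontinuous.

Lemma 2.1 gives $S_{r+s}f\ge S_rS_sf$. For the converse, partition the torus into finitely many small cells. At time $r$, continue with a nearly optimal control for a fixed point of the current cell. By (6.1), this costs arbitrarily little. Thus $S_{r+s}=S_rS_s$ for $r+s\le T$.

**Step 2 (Positive horizons).** Put $f_r=S_rg=u(T-r,\cdot)$. Apply Lemma 2.1 along times decreasing to the initial time. Right-continuity of paths and equicontinuity give, for fixed $r_0\in\,]0,T[$,
$$\epsilon(s):=\|(f_{r_0-s}-f_{r_0})^+\|\to0\quad\text{as }s\downarrow0.$$
Applying the semigroup yields $f_{r-s}\le f_r+\epsilon(s)$ for all $r\ge r_0$. Each bounded function $r\mapsto f_r(x)$ therefore has one-sided limits on $[r_0,T]$, and so has at most countably many discontinuities there.

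Using a countable dense set of $x$ and equicontinuity, we find arbitrarily small $r_1>0$ at which $r\mapsto f_r$ is norm continuous. For $r\ge r_1$ and small $|s|$,
$$\|f_{r+s}-f_r\|\le\|f_{r_1+s}-f_{r_1}\|.$$
So $r\mapsto f_r$ is norm continuous on $]0,T]$.

**Step 3 (Vanishing horizon).** By the Arzelà-Ascoli theorem, $f_{r_n}\to f$ uniformly for some $r_n\downarrow0$. Then $S_rf=\lim_nf_{r+r_n}=f_r$, and consequently
$$\|f_r-f\|\le2\|f-f_{r_n}\|+\|f_{r+r_n}-f_{r_n}\|.$$
Let $r\downarrow0$ and then $n\to\infty$. We obtain $f_r\to f$, which proves uniform continuity. ∎

## 7 Conclusions

With unbounded controls, the requirement that the hedging error have almost no volatility must be replaced by a quadratic penalty. Under Assumptions 5.1 and 5.2, the resulting condition characterizes super-hedging within $\mathcal V$. We have not proved sufficiency for discontinuous functions. We also give no moment bounds for the simple controls, so Theorems 5.2 and 6.1 are statements about $u$ rather than $u_2$.

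## Appendix A: Hedging with Probability Close to One

In both appendices, Assumptions 5.1 and 5.2 hold and $v\in\mathcal V$ is a tempered super-solution. Extend $v$ and the coefficients to all times, constantly in $t$ outside $[0,T]$. Put
$$h:=\max\{g,v(T,\cdot)\},\qquad v^a:=v+c^{-1}(\Delta^av)^-.$$
Each $v^a$ is bounded. The functions $v,g,h$ and all the $v^a$ share a nondecreasing subadditive modulus of continuity $\omega$. Moreover,
$$y>v^a(\mathbf x)\quad\Longrightarrow\quad y+b(\mathbf x,y,a,e)>v(t,x+\beta(\mathbf x,a,e))\ \text{ for }m\text{-a.e. }e.\tag{A.1}$$
Indeed, the difference of the two sides is at least $c(y-v(\mathbf x))+\Delta^av(\mathbf x)$.

**An auxiliary system.** Fix $\eta,\delta\in\,]0,1[$ with $\omega(\delta)\le\eta$, and let $\mathbb G=\,]-1,T[\,\times\mathbb R^d$. A *shaken control* is a pair $\alpha=(a,\xi)$ with $a\in U$, $\xi\in\mathbb R^{1+d}$ and $|\xi|\le\delta$. Its space-time process $Z=(\mathbf X,Y)$ solves (2.1) without the jump terms, with all coefficients evaluated at $(\mathbf X+\xi,v(\mathbf X+\xi))$. These dynamics do not depend on $Y$.

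Define the open subsets of $\mathbb G\times\mathbb R$
$$O_a=\{y>v^a(\mathbf x)+2\eta\},\qquad\Sigma=\{t>T-\delta,\ y>h(x)+2\eta\}.$$
Indexing $Z$ by elapsed time, let
$$P^\alpha_rf(z)=\mathbb E_z\big[f(Z_r)\mathbf 1_{\{Z_s\in O_a\text{ for all }s\le r\}}\big].$$
Continuous dependence on $z$ and Fatou's lemma show that $P^\alpha_r$ preserves LSC functions with values in $[0,1]$.

Let $\Pi$ be the smallest family that contains $\mathbf 1_\Sigma$ and is closed under pairwise maxima and all $P_r^\alpha$. Put $\pi=\sup\Pi$. By Lindelöf's theorem, there are $\pi_n\in\Pi$ with $\pi_n\uparrow\pi$. Monotone convergence gives
$$P^\alpha_r\pi\le\pi.\tag{A.2}$$

Each $f\in\Pi$ is the probability of stopping in $\Sigma$ under a *plan*, defined recursively:

- For $\mathbf 1_\Sigma$, stop.
- For a maximum, follow the plan of the function that is larger at the current point.
- For $P_r^\alpha f$, use $\alpha$ for time $r$ and then follow the plan of $f$. Give up upon leaving $O_a$, or at once if $t+r\ge T$.

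A plan is a Borel rule with finitely many steps and control values. It always ends strictly before $T$.

**Lemma A.1.** If $0\le t_0<T-\delta$, then $\pi(t_0,x_0,v(t_0,x_0)+12\eta)=1$.

*Proof.* Let $q=1-\pi$, and suppose that $q>0$ at this point. We construct a test function that violates Definition 2.1.

**Step 1 (A logarithmic transform).** For $K>0$, set
$$w(\mathbf x)=\sup_y\Big\{y+\frac1{2K}\log q(\mathbf x,y)\Big\},\qquad\mathbf x\in\mathbb G.$$
Fix $K$ so large that $w(t_0,x_0)\ge v(t_0,x_0)+11\eta$.

We have $q=1$ for $y\le-\|v\|$. We also have, for some $C$,
$$q(\mathbf x,y)\le e^{-(y-C)^2/C}\qquad\text{for }y\ge C.\tag{A.3}$$
For $t>T-\delta$, this holds because $q=0$ on $\Sigma$. For other $t$, run one fixed control until $T-\delta/2$ and use the exponential martingale inequality. Thus $w$ is bounded.

**Step 2 (Smoothing).** Let $\Lambda=8(\sup w-\inf w+1)/\delta$ and
$$\bar w(\mathbf x)=\sup_{\mathbf x'\in\mathbb G,\ y\in\mathbb R}\Big\{y+\frac1{2K}\log q(\mathbf x',y)-\Lambda|\mathbf x'-\mathbf x|\Big\}.\tag{A.4}$$
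This function is bounded and $\Lambda$-Lipschitz on $\mathbb G$, and $\bar w\ge w$. Call $(\mathbf x',y)$ a *near-maximizer* if it comes within $\eta$ of the supremum. A near-maximizer satisfies
$$|\mathbf x'-\mathbf x|\le\delta/8,\qquad\bar w(\mathbf x)-\eta\le y\le C',\tag{A.5}$$
where the constant $C'$ comes from (A.3).

Let $\mathcal B$ be the closed ball with center $(-\delta/2,0)$ and radius $\min\{\delta/8,\eta/(2\Lambda)\}$. Take a smooth probability density $\rho$ supported in $\mathcal B$, and define
$$\phi_0(\mathbf x)=\frac1{2K}\log\int e^{2K\bar w(\mathbf x+\xi)}\rho(\xi)\,d\xi,\qquad\mathbf x\in\mathbb D.$$
Then $\phi_0$ is smooth and bounded, with bounded derivatives. Also $|\phi_0(\mathbf x)-\bar w(\mathbf x+\xi)|\le\eta$ for all $\xi\in\mathcal B$. We obtain
$$(\phi_0-v)(t_0+\delta/2,x_0)\ge9\eta,\qquad\phi_0(T,\cdot)\le h+3\eta.\tag{A.6}$$
For the first bound, take $\xi$ to be the center of $\mathcal B$. For the second, a near-maximizer at $(T,x)+\xi$ has $t'>T-\delta$ and $q>0$. Hence $y\le h(x')+2\eta\le h(x)+3\eta$.

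**Step 3 (A differential inequality).** We claim that, for $\mathbf x\in\mathbb D_i$ and $a\in U$,
$$\phi_0(\mathbf x)\ge v^a(\mathbf x)+6\eta\quad\Longrightarrow\quad\mathcal E^a_K[v,\phi_0](\mathbf x)\le0.\tag{A.7}$$
Let $(\mathbf X,\zeta)$ be the auxiliary process with shaken control $(a,0)$, started at $(\mathbf x,0)$. Choose $r_0>0$ with $r_0+\omega(r_0)<\eta$. For $r<T-t$, let
$$A_r=\Big\{\sup_{s\le r}\big(|\mathbf X_s-\mathbf x|+|\zeta_s|\big)<r_0\Big\}.$$
A fourth moment estimate gives $\mathbb P(A_r^c)=o(r)$.

Fix $\xi\in\mathcal B$ and a near-maximizer $(\mathbf x',y)$ at $\mathbf x+\xi$. Put $\xi'=\mathbf x'-\mathbf x$, so that $|\xi'|<\delta$. By (A.5),
$$y\ge\phi_0(\mathbf x)-2\eta\ge v^a(\mathbf x')+3\eta.$$
The translate $(\mathbf X+\xi',y+\zeta)$ is the auxiliary process with shaken control $(a,-\xi')$. On $A_r$ it stays in $O_a$. So (A.2) yields
$$q(\mathbf x',y)\le\mathbb E\big[q(\mathbf X_r+\xi',y+\zeta_r)\mathbf 1_{A_r}\big]+\mathbb P(A_r^c).$$
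Multiply by $e^{2K(y-\Lambda|\xi'-\xi|)}$, apply (A.4) at $\mathbf X_r+\xi$, and take the supremum over near-maximizers. This gives
$$e^{2K\bar w(\mathbf x+\xi)}\le\mathbb E\big[e^{2K(\bar w(\mathbf X_r+\xi)-\zeta_r)}\big]+e^{2KC'}\mathbb P(A_r^c).$$
Integrating against $\rho$, we get
$$e^{2K\phi_0(\mathbf x)}\le\mathbb E\big[e^{2K(\phi_0(\mathbf X_r)-\zeta_r)}\big]+o(r).$$
By Itô's formula, the derivative of the expectation at $r=0$ is $-2Ke^{2K\phi_0(\mathbf x)}\mathcal E_K^a[v,\phi_0](\mathbf x)$. This proves (A.7).

**Step 4 (Contradiction).** Put
$$\phi=\phi_0+\eta t/T-M,\qquad M=\sup_{\mathbb D_i}(\phi_0+\eta t/T-v).$$
By (A.6), $M\ge9\eta$ and $\phi(T,\cdot)\le h-5\eta$. So $\phi$ is a test function.

Apply (2.3) with a tolerance $\eta'<\min\{c\eta,\eta/T\}$. At the resulting point and control, $\phi_0\ge v+7\eta$ and $v^a\le v+\eta$. Then (A.7) gives $\mathcal E^a_K[v,\phi]\le-\eta/T<-\eta'$, contrary to (2.3). ∎

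## Appendix B: Hedging with Probability One

**Lemma B.1.** For each $\eta>0$ there is a bounded set $U'\subset U$ such that, for every $x$, some $a\in U'$ satisfies $v^a(T,x)\le v(T,x)+\eta$. The choice of $a$ can be made Borel in $x$, with countably many values.

*Proof.* Fix $\mathbf x_1\in\mathbb D_i$. For large $\Lambda$ and a suitable $M\le\|v\|$, the function $M-\Lambda|\mathbf x-\mathbf x_1|^2$ is a test function. For tolerances at most $1$, the points in (2.3) satisfy $\Lambda|\mathbf x-\mathbf x_1|^2\le2\|v\|+1$. The common modulus $\omega$ then gives $\inf_av^a=v$ on all of $\mathbb D$.

Under Assumption 5.2(a), take $U'=U_R$ with $R>\|v\|$. Under (b), compactness of the torus gives a finite set $U'$. For the Borel choice, work with $\eta/2$ on a countable dense set of points and use $\omega$ again. ∎

Call $Y_s-v(s,X_s)$ the *margin*.

**Lemma B.2.** There are $R,\tau_0>0$ with the following property. From any $(t,x,y)$ with $t<T$ and margin $\gamma>0$, one can run a simple control, depending measurably on the starting point, up to a stopping time $\theta\le T$. The margin stays positive on $[t,\theta]$, and this *attempt* ends with one of four outcomes:

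- **(W)** $\theta=T$ and $Y_T\ge g(X_T)$;
- **(P)** $\theta<T$, and either $\theta=t+\tau_0$ or $\theta$ is the first jump time after $t$;
- **(D)** $\theta<T$, $\gamma<R$, and the margin is $2\gamma$;
- **(F)** $\theta<T$, and the margin is at least $\gamma/2$.

Outcome (F) has probability at most $1/4$.

*Proof.* We define the attempt for (2.1) with the jump terms deleted, and then cut it at the first jump time. Cutting only turns outcomes into (P). Whenever a control value $a$ is in use, we will have $Y>v^a$. By (A.1) and independence of the jump mark, the margin after the jump is a.s. positive. We always end with (P) if the time $t+\tau_0<T$ is reached.

**Step 1 (Large margins).** Fix $a_0\in U$ and $R\ge1+8\|v\|$ such that $v^{a_0}-v<R/2$ and $g-v<R/2$. If $\gamma\ge R$, use $a_0$, and declare (F) if the margin falls to $\gamma/2$ before $T$. Reaching $T$ gives (W).

Failure requires $Y$ to move by at least $\gamma/4$. Since $\mathbb E\sup|Y_s-y|^2\le C\tau_0\gamma^2$ during the attempt, failure has probability at most $1/4$ for small $\tau_0$.

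**Step 2 (Small margins: the rule).** Let $\gamma<R$. Take the largest power of two $\eta\le\min\{\gamma/100,1/2\}$. Take a power of two $\delta<T-t$ that is sufficiently small in terms of $\eta$, as specified below. By Lemma A.1, there is a least $n$ with
$$\pi_n(t,x,v(t,x)+12\eta)>15/16.$$
These choices can be made Borel and range over a countable set.

Run the plan of $\pi_n$ from this auxiliary starting point, driven by $W$, and call its state $(X',Y')$. Apply the $U$-component of its control to $(X,Y)$. If the plan stops in $\Sigma$, at a time $\tau<T$, begin a *final phase* with the control of Lemma B.1 for the point $X_\tau$.

Declare (D) if the margin reaches $2\gamma$ before $T$. Declare (F) as soon as one of the following occurs before $T$:

- the plan gives up or stops outside $\Sigma$;
- $Y\le v^a+\gamma/2$, where $a$ is the control value in use or about to be used;
- $Y\le g(X)+\gamma/2$ during the final phase.

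By continuity, the margin stays in $[\gamma/2,2\gamma]$. Time $T$ can be reached only in the final phase, and the outcome is then (W).

**Step 3 (Small margins: the estimate).** Put $Q=(Y-y)-(Y'-Y'_t)$. While both the plan and the attempt are running, the drift and volatility of $Q$ are bounded by
$$L\big(2\gamma+|X-X'|+\delta+\omega(|X-X'|+\delta)\big).$$
Doob's and Grönwall's inequalities give, over that period,
$$\mathbb E\sup|X-X'|^2\le C\delta^2,\qquad\mathbb E\sup|Q|^2\le C\tau_0\gamma^2+o(1)\quad(\delta\downarrow0).$$
Here $C$ depends only on $L$ and $T$, and $o(1)$ only on $L$, $T$ and $\omega$. In particular, neither depends on the size of the controls.

Choose $\tau_0$ small, independently of the starting point, and then $\delta$ small in terms of $\eta$. With probability at least $7/8$,
$$\omega(\sup|X-X'|)\le\eta\qquad\text{and}\qquad\sup|Q|\le\gamma/8.$$
Suppose that this event occurs and that the plan, run to its end, succeeds. Since $Y=Y'+\gamma-12\eta+Q$, during the plan we have
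$$Y_s>v^{\nu_s}(s,X_s)+\gamma-11\eta-\gamma/8>v^{\nu_s}(s,X_s)+3\gamma/4.$$
In the same way, $Y_\tau>h(X_\tau)+3\gamma/4$ if the final phase is reached.

The final phase lasts at most $\delta$. Its control lies in a bounded set, and $|Y|\le\|v\|+2R$. For small $\delta$, with conditional probability at least $15/16$, we therefore have
$$|Y_s-Y_\tau|\le\eta,\qquad\omega(\delta+|X_s-X_\tau|)\le\eta$$
throughout this phase. Then $Y$ exceeds both $v^a$ and $g$ by more than $3\gamma/4-3\eta>\gamma/2$. Altogether, (F) has probability at most $\frac1{16}+\frac18+\frac1{16}=\frac14$. ∎

*Proof of Theorem 5.1, (i) ⇒ (ii).* Make successive attempts until (W) occurs. By the strong Markov property of $(W,\lambda)$, each attempt has conditional probability at most $1/4$ of ending in (F).

Consider the event that there are infinitely many attempts. By the strong law for bounded martingale differences, the upper frequency of (F) is a.s. at most $1/4$ on this event. Outcome (P) occurs at most $T/\tau_0+\lambda([0,T]\times E)$ times. After its last occurrence, the base-two logarithm of the margin rises by one at each (D) and falls by at most one at each (F). Hence the margin tends to infinity.

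But (D) is impossible from a margin of at least $R$. So every sufficiently late outcome is (F), which contradicts the frequency bound. The event therefore has probability zero.

Thus (W) occurs after finitely many attempts, and the concatenated control is simple. It keeps $Y>v\ge-\|v\|$, so it is admissible, and it achieves (4.1). ∎
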